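\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{newalgorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\ext}[1]{\langle #1\rangle}
\newenvironment{pf}{\noindent{\bf Proof}\ }{\hfill$\square$\medskip}

\title{\bf Maximal Permissiveness without Monotonicity
in Modular Control of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modular and monolithic control of discrete-event systems are compared for
maximal controllable and observable sublanguages, which in general cannot be
chosen monotonically in the specification. All languages are prefix-closed.
We consider closed-loops that are maximal up to every number of observations.
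We give a necessary and sufficient condition on the local plants under which,
for all local specifications, the product of such local closed-loops has the
same property among all monolithic closed-loops. The condition holds, for
instance, for mutually controllable plants whose shared events are
observable. When shared events are observable, the condition is decidable,
and there is a choice of a maximal controllable and observable sublanguage
that commutes with the synchronous product whenever the supremal controllable
sublanguage does.
\end{abstract}

\section{Introduction}

A large discrete-event system (DES) is usually given as a synchronous product
of small modules. Modular control designs one supervisor for each module and
never builds the product. The basic question is whether a monolithic
supervisor, which knows all models and receives all observations, could
safely permit more.

Under complete observation it cannot if shared events are controllable
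\cite{WH91}, if the plants are mutually controllable \cite{LW02}, or if
observer and control consistency conditions hold \cite{SB11}. Conditions for
supremal normal sublanguages, including necessary and sufficient ones, appear
in \cite{KvS06}. Komenda, Lin, and van Schuppen \cite{KLvS19} gave a common
explanation for several such results. Their comparison theorem states that
\[
(K_1\|K_2)^{\Uparrow}\subseteq K_1^{\Uparrow}\|K_2^{\Uparrow}
\]
for every synthesis operation $(.)^{\Uparrow}$ that is monotone,
exchangeable, and distributable. Later, Komenda and Masopust \cite{KM24}
computed supremal normal sublanguages locally under modified observation
consistency (MOC), and showed that MOC holds when shared events are
observable. MOC itself is undecidable \cite{MKMJ26}.

These results replace observability by a stronger property that is closed
under unions. If some controllable event is unobservable, the monolithic
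supervisor used for comparison may therefore be far from optimal, and its
language may even be empty. The closed-loops that cannot be improved are the
{\em maximal controllable and observable} sublanguages. They are among the
operations listed in \cite{KLvS19}, but they violate the monotonicity
hypothesis (Example~\ref{ex:mono}). They can be computed monolithically
\cite{BLL96,YL16}. The work closest to ours is \cite{BLL96}, which also
distributes the computation among agents that communicate on-line. In
\cite{OvS00}, maximality is studied within the class of decentralized
supervisors. Here we ask when local supervisors that use only their own
models, and do not communicate, are maximal among {\em all} supervisors.

We treat any number of modules and, as in \cite{KLvS19}, prefix-closed
languages. We call a closed-loop {\em stagewise maximal} if it is maximal up
to every number of observations. Such closed-loops exist, are maximal, and
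contain the supremal controllable and normal sublanguage. They equal it when
all controllable events are observable. Our results are the following.
\begin{enumerate}
\item One condition on the plants is necessary and sufficient for products
to preserve stagewise maximality for all local specifications
(Theorem~\ref{th:comp}). Monotonicity is not needed.
\item If no shared event is both controllable and unobservable, this
condition follows from a lifting property of strings
(Theorem~\ref{th:lift}). In that case mutual controllability suffices,
together with either observable shared events or mutual normality
(Corollary~\ref{cor:mc}).
\item If shared events are observable, the lifting property is also
necessary, and it is decidable. Moreover, an operation $(.)^{\Uparrow}$ that
always returns a maximal controllable and observable sublanguage satisfies
\[
(K_1\|\cdots\|K_n)^{\Uparrow}=K_1^{\Uparrow}\|\cdots\|K_n^{\Uparrow}
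\]
whenever the same equality holds for supremal controllable sublanguages
(Theorem~\ref{th:transfer}). So, with observable shared events, every
criterion for the latter equality carries over to partial observation,
without normality.
\end{enumerate}

Section 2 fixes the notation, and Section 3 contains the general comparison
theorem. Sections 4 and 5 deal with distributed computation. Section 6 shows
by examples what fails without the assumptions.

\section{Preliminary Results}

Let $A_1,\dots,A_n$ be finite alphabets with union $A$. An event is {\em
shared} if it belongs to two of them, and {\em private} otherwise. The sets
of controllable, uncontrollable, observable, and unobservable events are
$A_c$, $A_u$, $A_o$, and $A_{uo}$, and all modules agree on them. Events of
$A_h=A_c\cap A_{uo}$ are called {\em hidden}. We put $A_{i,h}=A_i\cap A_h$
and $A_{uu}=A_u\cap A_{uo}$. The natural projections to $A_i$ and $A_o$ are
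$P_i$ and $O$, and they commute. We write $s\le s'$ if $s$ is a prefix of
$s'$, and $\overline{M}$ for the prefix closure of $M$.

The local plants are nonempty prefix-closed languages $L_i\subseteq A_i^*$,
and $L=\|_iL_i=\bigcap_iP_i^{-1}(L_i)$. Local specifications are
prefix-closed languages $K_i\subseteq L_i$, and $K=\|_iK_i$ unless stated
otherwise. Coordination control is included by letting $L_i$ be a module
composed with the coordinator. Regularity is needed only in statements about
complexity. Every notion defined for $L$ is also used for each $L_i$.

Let $M\subseteq K\subseteq L$ be prefix-closed. Then $M$ is {\em
controllable} if $MA_u\cap L\subseteq M$, and {\em normal} if
$O^{-1}O(M)\cap L\subseteq M$. It is {\em $K$-observable} \cite{CZW15} if
$sa\in M$, $s'\in K$, $O(s')=O(s)$, and $s'a\in L$ imply $s'a\in M$. It is
{\em observable} if it is $M$-observable. Normality implies observability,
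and the converse holds for controllable languages if $A_h=\emptyset$
\cite{CL08}. Following \cite{KLvS19}, $K^{\uparrow c}$, $K^{\uparrow cn}$,
$K^{\uparrow r}$, and $K^{\uparrow cr}$ are the supremal sublanguages of $K$
that are, respectively, controllable, controllable and normal,
$K$-observable, and controllable and $K$-observable. A string $s\in L$ lies
in $K^{\uparrow c}$ if and only if $\overline{\{s\}}A_u^*\cap L\subseteq K$
\cite{CL08}.

A {\em decision} is a pair $(x,e)\in A_o^*\times A_c$, read as ``enable $e$
after observing $x$''. A string $s$ {\em uses} the decisions in
\[
D(s)=\{(O(w),e): we\le s,\ e\in A_c\},
\]
and $D(M)=\bigcup_{s\in M}D(s)$. We identify a supervisor with the set $S$ of
its decisions. The supervised plant generates
\[
L[S]=\{s\in L: D(s)\subseteq S\}.
\]
These are exactly the nonempty prefix-closed controllable and observable
sublanguages of $L$ \cite{LW88}. We call them, and also $\emptyset$, the {\em
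closed-loops} of $L$. The least nonempty one is $L\cap A_u^*$. A closed-loop
$M\subseteq K$ is {\em maximal} in $K$ if no closed-loop $M'$ satisfies
$M\subsetneq M'\subseteq K$.

Two immediate facts are used throughout. First, $M=L[D(M)]$ for every
nonempty closed-loop $M$. Second,
\begin{equation}\label{eq:proj}
D(P_i(s))=\{(P_i(x),e):(x,e)\in D(s),\ e\in A_i\}.
\end{equation}
Hence $\|_iL_i[S_i]=L[S]$, where $(x,e)\in S$ if and only if
$(P_i(x),e)\in S_i$ for all $i$ with $e\in A_i$. In particular, a product of
closed-loops is a closed-loop.

We also need the observation behind \cite[Lemma 5]{KM24}. Suppose that all
unobservable events of $A_i$ are private. Let $s\in L$ and $t\in L_i$ with
$O(t)=O(P_i(s))$. Delete the unobservable events of $A_i$ from $s$ and insert
those of $t$, placing the longest unobservable suffix of $t$ at the very end.
This gives $s'\in L$ with
\[
O(s')=O(s),\qquad P_i(s')=t,\qquad P_j(s')=P_j(s)\quad(j\ne i).
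\]
We say that $s'$ is obtained by {\em substituting} $t$ in $s$.

\section{Comparison of Monolithic and Modular Control}

We first explain why monotonicity has to be given up.

\begin{example}\label{ex:mono}
Let $A=A_c=\{h,a\}$, $A_o=\{a\}$, and $L=\{\eps,h,a,ha\}$. Both $\{\eps,h\}$
and $\{\eps,a\}$ are closed-loops, but their union is not. An operation that
returns a maximal closed-loop must fix the first two languages, so it cannot
be monotone.

The operation $(.)^{\uparrow r}$ is not monotone either. For
$K_1=\{\eps,h,a\}$ and $K_2=\{\eps,a\}$ we have
$K_1^{\uparrow r}=\{\eps,h\}$ and $K_2^{\uparrow r}=K_2$. With $A_1=A_2=A$
and $L_1=L_2=L$, this shows that the monotonicity and comparison results for
$(.)^{\uparrow r}$ in \cite{KLvS19} do not hold as stated. We do not use
them.
\end{example}

For $k\ge0$, let $M^{(k)}=\{s\in M:|O(s)|\le k\}$.

\begin{definition} (Stagewise maximality)
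A closed-loop $M\subseteq K$ is {\em stagewise maximal} in $K$ if there is no
closed-loop $M'\subseteq K$ such that $M^{(k)}\subsetneq M'^{(k)}$ for some
$k$.
\end{definition}

Thus $\emptyset$ is stagewise maximal exactly when
$L\cap A_u^*\not\subseteq K$. Existence for every $K$ is shown in
Proposition~\ref{pr:alg}.

An {\em exit} of a nonempty closed-loop $M$ is a string $se\in L\setminus M$
with $s\in M$ and $e\in A$. Put $x=O(s)$. Then $e\in A_c$ and
$(x,e)\notin D(M)$. Define
\[
M|_x=\{w\in M:O(w)\le x\},\qquad
M\ext{se}=L[D(M|_x)\cup\{(x,e)\}].
\]
So $M\ext{se}$ is the least closed-loop that contains $M|_x$ and $se$. It
depends on the exit only through $(x,e)$, and
\begin{equation}\label{eq:bound}
(x',f)\in D(M\ext{se})\ \Rightarrow\ x'\le x\ \mbox{ and }\ x'O(f)\le O(se).
\end{equation}

\begin{proposition} (Exit test)\label{pr:test}
A nonempty closed-loop $M\subseteq K$ is stagewise maximal if and only if
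$M\ext{se}\not\subseteq K$ for every exit $se$ of $M$. Every stagewise
maximal closed-loop is maximal and contains $K^{\uparrow cn}$. It equals
$K^{\uparrow cn}$ if $A_h=\emptyset$.
\end{proposition}
\begin{pf}
Let $M^{(k)}\subsetneq M'^{(k)}$ for a closed-loop $M'\subseteq K$. A
shortest string in the difference is an exit $se$, and
$M|_{O(s)}\subseteq M'$. Hence $M\ext{se}\subseteq M'\subseteq K$.

Conversely, let $M\ext{se}\subseteq K$. Put $x=O(s)$, $k=|O(se)|$, and
$M'=L[D(M^{(k)})\cup\{(x,e)\}]$. Then $M^{(k)}\subsetneq M'^{(k)}$, and we
show that $M'\subseteq K$. If $w\in M'$ does not use $(x,e)$, then $w\in M$.
If it does, then $O(se)\le O(w)$. Any other decision $(x',f)$ of $w$ comes
from some $w'f\in M^{(k)}$ with $O(w')=x'$. The string $O(w'f)$ is a prefix
of $O(w)$ of length at most $k$, hence a prefix of $O(se)$. If $e$ is
observable, it differs from $xe$, because $(x,e)\notin D(M)$. So
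$w'f\in M|_x$. Therefore $w\in M\ext{se}\subseteq K$.

Now let $M$ be stagewise maximal. It is maximal, since a strict inclusion is
visible for some $k$. If $M=\emptyset$, then $K^{\uparrow cn}=\emptyset$.
Otherwise, suppose that $K^{\uparrow cn}$ contains an exit $se$ of $M$. By
(\ref{eq:bound}), every string of $M\ext{se}$ has the form $w_1w_2$ with
$O(w_1)\le O(se)$ and $w_2\in A_u^*$. By normality and controllability it
lies in $K^{\uparrow cn}$, contrary to the test. So
$K^{\uparrow cn}\subseteq M$. If $A_h=\emptyset$, then $M$ is normal and
equality holds.
\end{pf}

The next condition takes the place of the three hypotheses of \cite{KLvS19}.
It involves no specification.

\begin{definition} (Stepwise exchangeability)
The plants $L_1,\dots,L_n$ are {\em stepwise exchangeable} if the following
hold.
\begin{enumerate}
\item[(E0)] $L_i\cap A_u^*\subseteq P_i(L\cap A_u^*)$ for all $i$.
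\item[(E1)] For all nonempty closed-loops $N_j$ of $L_j$ and every exit $se$
of $N=\|_jN_j$, there is an $i$ such that $P_i(se)$ is an exit of $N_i$ and
\[
N_i\ext{P_i(se)}\subseteq N_i\cup P_i(N\ext{se}).
\]
\end{enumerate}
\end{definition}

\begin{theorem} (Comparison)\label{th:comp}
The plants are stepwise exchangeable if and only if, for all local
specifications $K_i$ and all closed-loops $N_i$ that are stagewise maximal in
$K_i$, the product $\|_iN_i$ is stagewise maximal in $\|_iK_i$.
\end{theorem}
\begin{pf}
(Only if.) The product $N$ is a closed-loop contained in $K$. If some $N_i$
is empty, then $L_i\cap A_u^*\not\subseteq K_i$. By (E0),
$L\cap A_u^*\not\subseteq K$, so $N=\emptyset$ is stagewise maximal.
Otherwise, let $se$ be an exit of $N$ and take $i$ from (E1). The exit test
gives $r\in N_i\ext{P_i(se)}\setminus K_i$. Since $r\notin N_i$, we have
$r\in P_i(N\ext{se})$. Hence $N\ext{se}\not\subseteq K$, and $N$ passes the
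test.

(If.) Suppose that $v\in L_i\cap A_u^*$ violates (E0). Take
$K_i=L_i\setminus vA_i^*$ and $K_j=L_j$ for $j\ne i$. The only closed-loop in
$K_i$ is empty, whereas $L\cap A_u^*\subseteq K$. So the product is not even
maximal.

Suppose that $N_1,\dots,N_n$ and $se$ violate (E1). For every $i$ put
\[
K_i=N_i\cup P_i(N\ext{se}).
\]
Then $N\ext{se}\subseteq K$, so $N$ is not stagewise maximal. We show that
each $N_i$ is. Let $tf$ be an exit of $N_i$ with $N_i\ext{tf}\subseteq K_i$.
By (\ref{eq:proj}), $D(K_i)\subseteq D(N_i)\cup D(P_i(se))$. Since
$(O(t),f)\in D(K_i)\setminus D(N_i)$, the string $P_i(se)$ is an exit of
$N_i$ with the same last decision as $tf$. Then
$N_i\ext{P_i(se)}=N_i\ext{tf}\subseteq K_i$, so $i$ satisfies (E1), a
contradiction.
\end{pf}

\section{Distributed Computation of Maximal Controllable and Observable
Sublanguages}

We begin with the computation for one plant. It is a variant of the VLP-PO
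algorithm of \cite{BLL96}. The idea of enabling events greedily, and of
giving priority to unobservable events to obtain a maximal language
containing $K^{\uparrow cn}$, is due to that paper.

Fix a linear order on $A$. For $X\subseteq L$ and $\gamma\subseteq A_h$, let
\[
R(X,\gamma)=X(\gamma\cup A_{uu})^*\cap L.
\]
The algorithm depends on sets $F(x)\subseteq A_h$ of {\em preferred} events,
specified below.

\begin{newalgorithm} (Construction of a closed-loop)\label{alg}
Let $C=K^{\uparrow c}$. If $C=\emptyset$, return $\emptyset$. Otherwise put
$X(\eps)=\{\eps\}$ and do the following for each $x\in A_o^*$ with
$X(x)\ne\emptyset$.
\begin{enumerate}
\item Start with $\gamma=\emptyset$. Call $h\in A_h\setminus\gamma$ {\em
addable} if
\[
R(X(x),\gamma)h\cap L\ne\emptyset\quad\mbox{and}\quad
R(X(x),\gamma\cup\{h\})\subseteq C.
\]
While some event is addable, add to $\gamma$ the least addable event of
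$F(x)$ or, if there is none, the least addable event. Let $\gamma(x)$ be the
final set and $U(x)=R(X(x),\gamma(x))$.
\item For $a\in A_o$, put $X(xa)=U(x)a\cap L$ if this set is contained in
$C$.
\end{enumerate}
All other sets $X(x)$ and $U(x)$ are empty. Return $M=\bigcup_xU(x)$.
\end{newalgorithm}

The choice $F(\eps)=\emptyset$, $F(xa)=\gamma(x)$ prefers the events enabled
at the previous observation. From now on $K^{\Uparrow}$ denotes the result of
this choice.

A second choice comes from the closed-loop of Heymann and Lin \cite{HL94},
which we use in the following form. Let $B$ be the set of decisions $(x,e)$
such that $s\in C$, $O(s)=x$, and $se\in L$ imply $se\in C$. Then
$K^{\Uparrow hl}=L[B]$ if $C\ne\emptyset$, and $K^{\Uparrow hl}=\emptyset$
otherwise. By induction on the length of strings,
$K^{\Uparrow hl}\subseteq C$. We write $K^{\Uparrow+}$ for the result of
Algorithm~\ref{alg} with $F(x)=\{h\in A_h:(x,h)\in B\}$.

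\begin{proposition} (Correctness)\label{pr:alg}
For every choice of preferred events, Algorithm~\ref{alg} returns a stagewise
maximal closed-loop in $K$. Moreover,
$K^{\uparrow cr}\subseteq K^{\Uparrow hl}\subseteq K^{\Uparrow+}$.
\end{proposition}
\begin{pf}
Every closed-loop in $K$ lies in $C$, so we may assume $C\ne\emptyset$. Since
$C$ is controllable, induction gives $U(x)\subseteq C$, and uncontrollable
events always pass the test in Step 2. Hence $M$ is a closed-loop in $C$, and
for $s\in L$,
\begin{equation}\label{eq:member}
s\in M\iff X(O(s))\ne\emptyset\mbox{ and }h\in\gamma(x)
\mbox{ for all }(x,h)\in D(s),\ h\in A_h.
\end{equation}
Let $se$ be an exit and $x=O(s)$. If $e$ is observable, then $M\ext{se}$
contains $U(x)e\cap L$, which is not inside $C$. If $e$ is hidden, then
$R(X(x),\gamma(x)\cup\{e\})\not\subseteq C$. This set is contained in
$M\ext{se}$, because $(x,h)\in D(M|_x)$ for all $h\in\gamma(x)$. In both
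cases the closed-loop $M\ext{se}$ is not inside $C$, hence not inside $K$.

If $(x,e)\in D(K^{\uparrow cr})$, $s\in C$, $O(s)=x$, and $se\in L$, then
$K$-observability gives $se\in K^{\uparrow cr}\subseteq C$. So
$D(K^{\uparrow cr})\subseteq B$, which proves the first inclusion. For
$K^{\Uparrow+}$ we have $R(X(x),F(x))\subseteq C$. Step 1 therefore adds only
preferred events until $R(X(x),\gamma)=R(X(x),F(x))$. An observable $a$ with
$(x,a)\in B$ passes the test in Step 2. By induction on $|x|$, the set $U(x)$
contains all strings of $L[B]$ with observation $x$.
\end{pf}

For regular languages, take a deterministic generator of $L$, with $m$
states, whose state determines membership in $C$. Sets of strings can then be
replaced by sets of states. The supervisor for $K^{\Uparrow}$ stores
$(U(x),\gamma(x))$ and has at most $2^{m+|A_h|}$ states. The one for
$K^{\Uparrow+}$ also stores the states reached by $C\cap O^{-1}(x)$. Either
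can be updated on-line in time polynomial in $m$ and $|A|$. Applied to each
module separately, these bounds involve only the size of that module.

We now turn to a condition on strings. Let
\[
T_i=(A_i\cap A_c\cap A_o)A_u^*\ \cup\ A_{i,h}(A_{i,h}\cup A_{uu})^*A_u^*.
\]
These are the continuations that supervisor $i$ must consider when it enables
one more event.

\begin{definition} (Liftability)
The plants are {\em liftable} if (E0) and the following condition hold.
\begin{enumerate}
\item[(L)] Let $e,f\in A_i\cap A_c$, $se\in L$, and $tfv\in L_i$, where
$fv\in T_i$, $O(t)=O(P_i(s))$, and $O(f)=O(e)$. Then there is a string
$s'fw\in L$, called a {\em lift}, such that $fw\in T_i$, $P_i(s')=t$,
$P_i(w)=v$, $O(s')=O(s)$, and
\[
D(P_j(s'))\subseteq D(P_j(s))\quad\mbox{for all }j\ne i.
\]
\end{enumerate}
\end{definition}

Here $O(f)=O(e)$ means that $f=e$ or that both events are hidden. Condition
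(L) is in the spirit of MOC \cite{KM24} and of local control consistency
\cite{SB11}. Its last requirement ensures that no other supervisor can
prevent $s'$ while permitting $s$. Note that $v\in A_u^*$ forces
$w\in A_u^*$.

\begin{theorem} (Comparison for maximal sublanguages)\label{th:lift}
Assume that no hidden event is shared, and consider the following statements.
In (b)--(d) the local specifications $K_i$ are universally quantified.
\begin{enumerate}
\item[(a)] The plants are liftable.
\item[(b)] If each $N_i$ is stagewise maximal in $K_i$, then $\|_iN_i$ is
stagewise maximal in $K$.
\item[(c)] If each $N_i$ is stagewise maximal in $K_i$, then $\|_iN_i$ is a
maximal controllable and observable sublanguage of $K$.
\item[(d)] There are closed-loops $N_i\subseteq K_i$ such that $\|_iN_i$ is
stagewise maximal in $K$.
\end{enumerate}
Then (a) implies (b), (c), and (d). The four statements are equivalent if no
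$A_i$ contains both a hidden event and a shared unobservable event, in
particular if all shared events are observable.
\end{theorem}
\begin{pf}
By Propositions~\ref{pr:test} and~\ref{pr:alg}, (b) implies (c) and (d).

\noindent((a)$\Rightarrow$(b):) By Theorem~\ref{th:comp} it suffices to
verify (E1). Let $se$ be an exit of $N=\|_jN_j$, and take any $i$ with
$P_i(se)\notin N_i$. Put $x=O(s)$ and $y=P_i(x)$. A string
$r\in N_i\ext{P_i(se)}\setminus N_i$ uses $(y,e)$. Write $r=tev$ at the first
use. Then $t\in N_i$, $O(t)=y$, and $ev\in T_i$ by (\ref{eq:bound}). Let
$s'ew$ be a lift. For $j\ne i$ we have
$D(P_j(s'))\subseteq D(P_j(s))\subseteq D(N_j)$, so $s'\in N|_x$.

Let $f\ne e$ be a controllable event of $w$. Then $e$ and $f$ are hidden
events of $A_i$, the decision used is $(x,f)$, and $f$ occurs in $v$. Hence
$(y,f)\in D(N_i)$, that is, $t'f\in N_i$ for some $t'$ with $O(t')=y$. Apply
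(L) to $se$ and $t'f$. Since $f$ is private, this gives $s''f\in N$ with
$O(s'')=x$. So $(x,f)\in D(N|_x)$. We conclude that $s'ew\in N\ext{se}$ and
$r\in P_i(N\ext{se})$.

\noindent((c) or (d)$\Rightarrow$(a):) Now the unobservable events of every
module with a hidden event are private. The proof of Theorem~\ref{th:comp}
shows that (c) and (d) both fail if (E0) fails. Let $se$ and $r=tfv$ be as in
(L), and put $x=O(s)$ and $y=P_i(x)$. Call a decision of $r$ {\em final} if
it has the form $(y,g)$ with $O(g)=O(e)$.

{\em Step 1: the specifications.} If $A_i$ has no hidden event, put
$\hat s=se$. Otherwise obtain $\hat s$ by substituting in $se$ the prefix of
$r$ that ends with its last controllable event. In both cases $\hat s\in L$
and
\[
O(\hat s)=O(se),\qquad D(P_i(\hat s))=D(r),\qquad
P_j(\hat s)=P_j(se)\quad(j\ne i).
\]
If $e$ is observable, then $\hat s$ ends with $e$. So every
$(x',g)\in D(\hat s)$ satisfies
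\begin{equation}\label{eq:hat}
x'\le x\quad\mbox{and}\quad x'O(g)\le O(se).
\end{equation}
Moreover, $x'=x$ whenever $(P_i(x'),g)$ is final. For hidden $e$ this holds
because substitution puts the unobservable suffix at the end. Define
\[
K_i=L_i[D(r)]\setminus rA_i^*,\qquad
K_j=L_j[D(P_j(\hat s))]\quad(j\ne i).
\]

Under (d), take the closed-loops $N_j$ that it provides. They are nonempty,
since $L\cap A_u^*\subseteq K$. Under (c), let $d$ be the decision of $r$
whose first use comes last. It is final. Take $N_j=K_j$ for $j\ne i$, and
$N_i=L_i[D(r)\setminus\{d\}]\subseteq K_i$. The prefix of $r$ before the
first use of $d$ lies in $N_i|_y$ and uses all other decisions of $r$. Hence
$r\in N_i\ext{t'g}$ for every exit $t'g$ with last decision $d$. All other
exits of $N_i$ lie outside $K_i$. So every $N_j$, including $N_i$, is
stagewise maximal.

{\em Step 2: a global string over $r$.} Let $N=\|_jN_j$. We have
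$\hat s\notin N$, since otherwise $D(r)\subseteq D(N_i)$ and $r\in N_i$. Let
$s_1g\le\hat s$ be an exit of $N$, and $x_1=O(s_1)$. Put
$Z=L[D(N)\cup\{(x_1,g)\}]$ under (c), and $Z=N\ext{s_1g}$ under (d). In both
cases $Z\not\subseteq K$. Let $z$ be a shortest string of $Z\setminus K$. By
(\ref{eq:proj}),
\begin{equation}\label{eq:z}
D(P_j(z))\subseteq D(P_j(\hat s))\quad\mbox{for all }j,
\end{equation}
and therefore $P_i(z)=r$. As $z\notin N$, it uses $(x_1,g)$. As
$r\notin N_i$, we have $g\in A_i$ and
$D(r)\setminus D(N_i)=\{(P_i(x_1),g)\}$.

This decision is final. Under (c) it is $d$. Under (d), $z$ uses some
$(x',f)$ with $P_i(x')=y$, and (\ref{eq:bound}) and (\ref{eq:hat}) give
\[
x'\le x_1\le x,\qquad x'O(f)\le x_1O(g)\le xO(e).
\]
Applying $P_i$ yields $P_i(x_1)=y$ and $O(g)=O(e)$. In both cases it follows
that $x_1=x$ and $O(se)\le O(z)$.

{\em Step 3: reordering $z$.} Write $z=z_1z_2$, where $z_1$ is the shortest
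prefix with observation $O(se)$. Let a controllable event $a\in A_j$ occur in
$z_2$ after the observation $x''$. By (\ref{eq:hat}) and (\ref{eq:z}),
\[
P_j(O(se))\le P_j(x'')\le P_j(x),\qquad P_j(x'')O(a)\le P_j(O(se)).
\]
So $a$ is hidden and lies in the longest unobservable prefix of $P_j(z_2)$,
whose events are therefore private. Also, if $e$ is observable, then
$e\notin A_j$. For each such $j$, move the events of this prefix to the front
of $z_2$. This changes neither the local projections nor the observation. It
gives $z_1pw_0\in L$ with $p$ unobservable and $w_0\in A_u^*$.

If $e$ is observable, then $z_1=z_0e$. Put $s'=z_0p$. The string $s'ew_0$
still has the same local projections, and $O(s')=x$, so $P_i(s')=t$. Since
$P_j(s')$ cannot use $(P_j(x),e)$, (\ref{eq:z}) gives
$D(P_j(s'))\subseteq D(P_j(s))$ for $j\ne i$. Thus $s'ew_0$ is a lift.

If $e$ is hidden, then $O(z_1p)=x$, and $P_i(z_1p)$ contains all controllable
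events of $r$. So $P_i(z_1p)=tfv_1$ with $v_1$ unobservable. Move the private
events of $fv_1$ to the end of $z_1p$. The result $s'fv_1w_0$ is a lift, by
(\ref{eq:z}) and because $P_j(\hat s)=P_j(s)$ for $j\ne i$.
\end{pf}

Maximal closed-loops are not unique. The local ones can be chosen so that
their product also contains the usual monolithic solutions.

\begin{proposition} (Comparison for $(.)^{\Uparrow hl}$)\label{pr:hl}
If no hidden event is shared and the plants are liftable, then
$\|_iK_i^{\Uparrow+}$ is a maximal closed-loop in $K$ that contains
$K^{\uparrow cn}$, and
\[
K^{\uparrow cr}\subseteq K^{\Uparrow hl}\subseteq\|_iK_i^{\Uparrow hl}
\subseteq\|_iK_i^{\Uparrow+}.
\]
\end{proposition}
\begin{pf}
By Theorem~\ref{th:lift} and Propositions~\ref{pr:test} and~\ref{pr:alg},
only the middle inclusion remains. Let $K^{\Uparrow hl}\ne\emptyset$. By
(E0), all $N_j=K_j^{\Uparrow hl}$ are nonempty. Suppose that
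$K^{\Uparrow hl}$ contains an exit $se$ of $\|_jN_j$, with
$P_i(se)\notin N_i$. Then there are $t\in K_i^{\uparrow c}$ and $v\in A_u^*$
such that $O(t)=O(P_i(s))$ and $tev\in L_i\setminus K_i$. A lift $s'ew$ has
$P_j(s')\in N_j\subseteq K_j^{\uparrow c}$ for $j\ne i$. Hence
$s'\in\|_jK_j^{\uparrow c}\subseteq K^{\uparrow c}$. But $w\in A_u^*$ and
$s'ew\notin K$, so $s'e\notin K^{\uparrow c}$. This contradicts
$(O(s),e)\in B$.
\end{pf}

We relate liftability to known pairwise conditions. The plants are {\em
mutually controllable} \cite{LW02} if
\[
L_j(A_u\cap A_i\cap A_j)\cap P_jP_i^{-1}(L_i)\subseteq L_j
\quad\mbox{for all }i\ne j.
\]
They are {\em mutually $L$-observable} if, for all $i\ne j$, $w,w'\in A^*$
with $O(w)=O(w')$, and $a\in A$,
\[
P_j(wa)\in L_j\ \wedge\ P_i(w'a)\in L_i\ \Rightarrow\ P_j(w'a)\in L_j.
\]
For $n=2$ this is the hypothesis of the last comparison theorem of
\cite{KLvS19}. It follows at once from (global) {\em mutual normality}, that
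is, from $O^{-1}OP_j^{-1}(L_j)\cap P_i^{-1}(L_i)\subseteq P_j^{-1}(L_j)$ for
all $i\ne j$.

\begin{corollary}\label{cor:mc}
Let the plants be mutually controllable. Assume that
\begin{enumerate}
\item[(1)] all shared events are observable, or
\item[(2)] no hidden event is shared and the plants are mutually
$L$-observable.
\end{enumerate}
Then the plants are liftable. In particular, $\|_iK_i^{\Uparrow}$ and
$\|_iK_i^{\Uparrow+}$ are maximal controllable and observable sublanguages of
$K$.
\end{corollary}
\begin{pf}
Let $s\in L$, and let $a\in A_i$ be private or uncontrollable. Mutual
controllability gives
\begin{equation}\label{eq:mc}
P_i(s)a\in L_i\ \Rightarrow\ sa\in L.
\end{equation}
This proves (E0). It also allows us to take $w=v$ in (L), once we have a
suitable $s'$ with $s'f\in L$. In case (1), substitute $t$ in $s$.

In case (2), choose $s'\in(A_i\cup A_o)^*$ with $O(s')=O(s)$ and $P_i(s')=t$.
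For $j\ne i$ the string $P_j(s')$ has no hidden event, so
$D(P_j(s'))\subseteq D(P_j(s))$. Let $s_1$ be the shortest prefix of $s'f$
with observation $O(se)$. It is empty, or it ends with the same event as the
shortest such prefix of $se$. As $P_i(s_1)\in L_i$, mutual $L$-observability
gives $s_1\in L$. The remaining events of $s'f$ are unobservable events of
$A_i$, hence private or uncontrollable. So $s'f\in L$ by (\ref{eq:mc}).
\end{pf}

The theorems of \cite{KLvS19} on supremal controllable and supremal normal
sublanguages are special cases. For the first, take $A_o=A$. For the second,
take $A_c=A_o$. Then the closed-loops are the normal sublanguages, and mutual
normality implies mutual controllability.

With hidden events the gain can be large.

\begin{example}
Let $A_i=\{g_i,h_i,a\}$, $A_c=A$, $A_o=\{a\}$, and
\[
L_i=\overline{(\{g_i,h_i,g_ih_i,h_ig_i\}a)^*},\qquad
K_i=\overline{(\{g_i,h_i\}a)^*}.
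\]
Then $K^{\uparrow cn}=\emptyset$ and
$K^{\uparrow cr}=K^{\Uparrow hl}=\{\eps\}$. If $g_i$ precedes $h_i$ in the
order, then $K_i^{\Uparrow}=\overline{(g_ia)^*}$. The product of these
languages is infinite, and it is maximal by Corollary~\ref{cor:mc}.
\end{example}

Liftability is strictly weaker than the assumptions of
Corollary~\ref{cor:mc}. It may even hold when modular control is not optimal
under complete observation.

\begin{example}
Let $A_1=\{a,u\}$, $A_2=\{\tau,u\}$, $A_c=\{a\}$, $A_o=\{a,u\}$,
$L_1=\{\eps,u,a,au\}$, and $L_2=\{\eps,u,\tau\}$. Condition (E0) holds, and
(L) holds with $s'=\eps$ and $w=v$. Since $\tau u\notin L_2$, the plants are
neither mutually controllable nor mutually $L$-observable. For
$K_1=\{\eps,u,a\}$ and $K_2=L_2$ we have $\tau a\in K^{\uparrow c}$ but
$a\notin K_1^{\uparrow c}$.
\end{example}

\section{Distributed Computation with Observable Shared Events}

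When shared events are observable, we obtain an equality for each individual
specification. The difficulty is that the monolithic algorithm reconsiders
the events of a module whenever another module produces an observation. The
preference for previously enabled events makes this harmless.

\begin{theorem} (Comparison for $(.)^{\Uparrow}$)\label{th:transfer}
Assume that all shared events are observable. If
$K^{\uparrow c}=\|_iK_i^{\uparrow c}$, then
\[
K^{\Uparrow}=\|_iK_i^{\Uparrow}.
\]
\end{theorem}
\begin{pf}
Objects of the local runs of Algorithm~\ref{alg} carry the index $i$. We have
$C=\|_iC_i$, and we may assume $C\ne\emptyset$. By (\ref{eq:proj}) and
(\ref{eq:member}), it suffices to prove the following by induction on $|x|$.
\begin{enumerate}
\item[(i)] $X(x)\ne\emptyset$ if and only if $X_i(P_i(x))\ne\emptyset$ for
all $i$.
\item[(ii)] In that case, $\gamma(x)\cap A_i=\gamma_i(P_i(x))$ for all $i$.
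\end{enumerate}

For $x=\eps$, (i) is clear, and we put $Y_i=\{\eps\}$. Let $x=x'a$. If $X(x')$
is empty, both sides of (i) are false. Otherwise, by induction and
(\ref{eq:member}),
\[
U(x')=\{s\in L:O(s)=x',\ P_i(s)\in U_i(P_i(x'))\mbox{ for all }i\}.
\]
By substitution, every tuple in $\prod_iU_i(P_i(x'))$ consists of the
projections of one string of $U(x')$. Put $Y_i=U_i(P_i(x'))a\cap L_i$ if
$a\in A_i$, and $Y_i=U_i(P_i(x'))$ otherwise. Then $U(x')a\cap L$ is nonempty
if and only if all $Y_i$ are. In that case its projections are the $Y_i$, so
it lies in $C$ if and only if $Y_i\subseteq C_i$ for all $i$. This proves
(i).

Let $X(x)\ne\emptyset$, so that $P_i(X(x))=Y_i$. Since unobservable events are
private,
\[
P_i(R(X(x),\gamma))=R_i(Y_i,\gamma\cap A_i)
\quad\mbox{for all }\gamma\subseteq A_h.
\]
During Step 1, $R(X(x),\gamma)$ stays inside $C=\|_jC_j$. Hence
$h\in A_{i,h}$ is addable globally if and only if it is addable in module $i$
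for the sets $Y_i$ and $\gamma\cap A_i$. The events of $A_i$ are therefore
added exactly as in a local run of Step 1 that starts from $Y_i$ and prefers
$F(x)\cap A_i$.

If $x=\eps$ or $a\in A_i$, then $Y_i=X_i(P_i(x))$ and
$F(x)\cap A_i=F_i(P_i(x))$, which gives (ii). Otherwise let
$y=P_i(x)=P_i(x')$. Then $Y_i=U_i(y)$, and the preferred set is
$\gamma_i(y)$. For $\gamma\subseteq\gamma_i(y)$ we have
$R_i(Y_i,\gamma)=Y_i\subseteq C_i$, and each event of $\gamma_i(y)$ is
possible after some string of $Y_i$. So all of $\gamma_i(y)$ is added first.
For $\gamma\supseteq\gamma_i(y)$ we have
$R_i(Y_i,\gamma)=R_i(X_i(y),\gamma)$. Since the local run at $y$ stopped at
$\gamma_i(y)$, nothing more is addable. This proves (ii).
\end{pf}

The theorem extends to specifications that are not products.

\begin{corollary} (Global specifications)\label{cor:global}
Let $K\subseteq L$ be any prefix-closed language with
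$C=K^{\uparrow c}\ne\emptyset$. The following are equivalent.
\begin{enumerate}
\item[(1)] $C=\|_iP_i(C)$.
\item[(2)] For every $A_o$ that contains the shared events, there are local
supervisors $S_i$ such that $\|_iL_i[S_i]$ is a maximal controllable and
observable sublanguage of $K$.
\end{enumerate}
\end{corollary}
\begin{pf}
For $A_o=A$, statement (2) says that $C$ is a product, and hence the product
of its projections. Conversely, let $C_i=P_i(C)$,
$L_i'=C_i\cup(C_iA_c\cap L_i)$, and $L'=\|_iL_i'$. Each $C_i$ is controllable
with respect to $L_i'$, so $C$ is controllable with respect to $L'$.
Theorem~\ref{th:transfer} gives supervisors $S_i$ such that $\|_iL_i'[S_i]$
is a maximal closed-loop of $L'$ in $C$.

Since $C$ is controllable with respect to $L$, we have
$CA\cap L\subseteq L'\subseteq L$. So, for every supervisor $S$, if one of
$L[S]$ and $L'[S]$ lies in $C$, then the two are equal. Hence $\|_iL_i[S_i]$
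is a maximal closed-loop of $L$ in $C$, and therefore in $K$.
\end{pf}

The equivalent statements of Theorem~\ref{th:lift} can also be verified in
this setting.

\begin{proposition} (Verification)
If all shared events are observable and the plants are given by finite
deterministic generators $G_i$, then liftability is decidable. It is
PSPACE-complete for every fixed $n\ge2$.
\end{proposition}
\begin{pf}
It suffices to check (L) for $tf=P_i(se)$ and $v\in A_u^*$. Indeed, in a
general instance write $tfv=t'f'v'$, where $f'$ is the last controllable
event. Substitute $t'$ in $s$, append $f'$, and apply the special case to get
$s''f'w'$. The events of $t'$ that follow $t$ are private and unobservable.
Moving them to the end of $s''$ gives the required lift.

To find a violation, guess $i$, and guess $se$ event by event while storing
the states $q_1,\dots,q_n$. For $j\ne i$, also store the set $Z_j$ of states
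reached by the strings $t_j\in L_j$ with $O(t_j)=O(P_j(s))$ and
$D(t_j)\subseteq D(P_j(s))$. To maintain $Z_j$, record the hidden events that
$P_j(s)$ has used since its last observable event, and keep $Z_j$ closed
under these events and $A_{uu}$. On an observable event of $A_j$, pass to the
successor states and clear the record.

By substitution, the strings $s'$ allowed in (L) reach exactly the states
$\{q_i\}\times\prod_{j\ne i}Z_j$ of $\|_jG_j$. It remains to test whether
every $ev\in eA_u^*$ possible at $q_i$ is the projection of some
$ew\in eA_u^*$ possible at one of these states. Like (E0), this is an
inclusion between nondeterministic automata of size polynomial in that of
$\|_jG_j$. By Savitch's theorem, the whole test needs space polynomial in the
product of the sizes of the $G_j$.

For hardness, universality of nondeterministic automata in which all states
are accepting is PSPACE-complete \cite{KRS09}. Given such an automaton over
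$\Sigma$, obtain $G_2$ by replacing each transition by a new private event
followed by the original label. Let all other plants be $\Sigma^*$ over
$\Sigma$, and let all events be observable and uncontrollable. Then (L) is
void, and (E0) holds if and only if the automaton is universal.
\end{pf}

\section{Limits of Distributed Computation}

In the following examples no local supervisors, however computed, are jointly
maximal. First, one shared unobservable event can invalidate
Theorem~\ref{th:transfer}, even for mutually controllable plants.

\begin{example}
Let $A_1=\{\tau,a\}$, $A_2=\{\tau,b\}$, $A_c=\{a\}$, $A_o=\{a,b\}$,
$L_1=\overline{\{\tau a,a\tau\}}$, $K_1=\overline{\{\tau a\}}$, and
$L_2=K_2=\overline{\{\tau b\}}$. The plants are mutually controllable, and
both $K_i$ are controllable. A safe supervisor must disable $a$ before $b$ is
observed. The only maximal closed-loop in $K$ is $\overline{\{\tau ba\}}$. It
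is not a product, since it does not contain $\tau ab$.
\end{example}

Second, shared hidden events cannot be admitted in Corollary~\ref{cor:mc},
even under mutual normality.

\begin{example}
Let $A_1=\{a_1,a_2,g,h\}$, $A_2=\{b_1,b_2,b_3,g,h\}$, $A_c=A$,
$A_{uo}=\{g,h\}$, and $L_i=A_i^*$. These plants are mutually controllable and
mutually normal. Let
\[
K_1=\overline{a_1\{g,h\}^*\cup a_2g^*\cup a_2h^*},\qquad
K_2=\overline{b_1\{g,h\}^*\cup b_2g^*\cup b_3h^*}.
\]
A supervisor $S\subseteq D(K)$ is safe if it enables at most one of $g,h$ at
each of the observations $a_2b_1$ and $b_1a_2$. The set $D(M)$ has this
property for every closed-loop $M\subseteq K$. Adding the decisions of
\[
a_1b_1g,\quad a_1b_1h,\quad a_2b_2g,\quad a_2b_3h
\]
preserves it, so every maximal closed-loop contains these four strings. Local
supervisors that permit them also permit $a_2b_1gh\notin K$.
\end{example}

Third, the analogue of Corollary~\ref{cor:mc} for nonblocking control is
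false, even for disjoint alphabets.

\begin{example}
Let $A_1=\{g,h\}$ consist of hidden events, and let $A_2=\{c\}$ with $c$
observable and uncontrollable. Let $L_1=\overline{\{hgh\}}$,
$K_1=\overline{\{hg\}}$, and $L_2=K_2=c^*$. Mark the strings $s$ with
$P_1(s)\in\{\eps,hg\}$. The nonempty closed-loops of $L_1$ are $\{\eps\}$,
$\{\eps,h\}$, and $L_1$, so the only nonempty safe and nonblocking product is
$c^*$. The monolithic supervisor that enables only $h$ before the first $c$,
and only $g$ after it, is safe and nonblocking, and it also permits $hcg$.
\end{example}

\section{Concluding remarks}

For prefix-closed languages, modular and monolithic control can be compared
without monotonicity and without closure under unions. Stepwise
exchangeability characterizes the plants for which products preserve
stagewise maximality. With observable shared events this property is
decidable, and optimality of modular control under complete observation
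yields maximality under partial observation.

Two questions remain. We have no characterization by a lifting property of
strings when a module has both hidden events and shared unobservable events.
We have also not characterized, for a fixed $A_o$, the plants for which some
product of local closed-loops is always maximal, if stagewise maximality is
not required.

\end{document}
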